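\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[round]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\cH}{\mathcal H}
\newcommand{\pa}{\mathrm{pa}}

\begin{document}
\title{Complete Identification in Natural Experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Instrumental variables, difference-in-differences and instrumented difference-in-differences combine a causal graph with restrictions such as additivity and monotonicity. Such designs have been found one at a time, and the do-calculus finds none of them. We determine what these restrictions identify in an arbitrary graph with unrestricted unmeasured variables, real outcomes, and otherwise discrete observed variables. Under any linear restrictions on the outcome means and any monotonicity restrictions elsewhere, a counterfactual mean is identified if and only if it is a weighted mean of the observed outcomes. One linear system returns all valid weights or shows that the effect is not identified. This holds at every law generated by a positive model, and for two-sample designs. For polynomial restrictions on all mechanisms, we eliminate the unmeasured variables and obtain a complete rank test for generic identification up to finitely many values. In a broad class of designs, we show that instrumented difference-in-differences of some order is the only route to identification, and that deciding whether it is available is NP-complete. Finally, two additive mechanisms can identify an effect that no formula in radicals expresses.
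\end{abstract}

\section{Introduction}

Observational studies can rarely measure every common cause of exposure and outcome. Natural experiments make up for this with assumptions about how the unmeasured causes act. An instrumental variable (IV) identifies an effect under homogeneity or monotonicity \citep{air,wt}. Difference-in-differences (DID) does so when time and the unmeasured causes act additively. \citet{ye} showed that the two ideas can be combined. In their instrumented DID, a variable $Z$ may affect the outcome $Y$ directly, and confounding of the exposure $D$ may change with time $T$. The effect is nevertheless $\delta_Y/\delta_D$, where $\delta_C$ is the difference-in-differences of $E(C\mid T,Z)$. Related ratios are studied by \citet{fuzzy} and \citet{vo}.

Two invalid designs can therefore make a valid one. Which other combinations work? And when no formula has been found for a given set of assumptions, how can we tell that none exists? For graphs without further restrictions these questions are settled: the do-calculus is complete \citep{pearl,hv,sp}, and the nested Markov model gives all equality constraints on discrete data \citep{tp,evans,nested}. That theory does not use additivity or monotonicity, which is one of the reasons \citet{imbens} gives for its limited role in the study of natural experiments.

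Several parts of the gap have been filled. \citet{nps} show that identification is equivalent to a weighting representation in a class of IV models with convex restrictions on the unobservables. They allow continuous variables, but fix the causal structure. \citet{tde} give a complete criterion for linear non-Gaussian equations. \citet{maiti} give an identification algorithm under monotonicity, and \citet{tikka} give one under context-specific independence, for which they also prove NP-hardness. \citet{renson} derive graphical implications of parallel trends. Finally, unmeasured variables can be given large finite state spaces \citep{rosset}, so individual problems can be attacked by polynomial programming \citep{duarte}. This does not reveal the form of the identified effects.

In this article, we treat arbitrary graphs and arbitrary counterfactual means. The main result, Theorem \ref{th:weights}, allows any linear restrictions on a vector of outcomes together with monotonicity of any other variables. It says that every identified effect is a weighted outcome mean, and it finds all the weights. The back-door and front-door formulas, the Wald ratios, DID and instrumented DID all arise from its linear system. The model is not convex, so the result does not follow from duality. It rests on two facts. First, the unmeasured variables can be replaced by finitely many moments that vary freely. Second, the set of possible outcome regressions does not depend on the unidentified part of the confounding.

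Section \ref{sec:setup} sets up the model and gives a rank test for general polynomial restrictions. Section \ref{sec:weights} contains the weighting theorem. Section \ref{sec:idid} describes a class of designs in which instrumented DID of some order is necessary. Section \ref{sec:galois} shows that formulas can fail to exist once two mechanisms are restricted. Section \ref{sec:disc} is a discussion, and all proofs are in the supplementary materials.

\section{Natural Experiments: Setup, Potential Outcomes, Causal Effect, Identification}
\label{sec:setup}

We observe independent copies of $(V,Y)$. The vector $V=(V_1,\dots,V_p)$ collects exposures, instruments, time indicators, covariates and intermediate variables. Each $V_i$ takes finitely many values, at least two, and has observed parents $\pa(i)\subset\{1,\dots,i-1\}$. Its \emph{response type} $R_i$ lists its potential value under each setting of its parents \citep{bp}. The type belongs to a known set $\mathcal R_i$, and monotonicity is imposed by leaving types out of this set. The vector $R=(R_1,\dots,R_p)$ determines $V$ and all its potential values. The outcome $Y=Y^{(V)}$ is a real vector with potential values $Y^{(v)}$. A discrete outcome that affects other variables can be included in $V$.

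The target is
\begin{equation}\label{eq:target}
\theta=E\Big\{\lambda_0(R)+\sum_v\lambda(R,v)^\top Y^{(v)}\Big\},
\end{equation}
for known functions $\lambda_0$ and $\lambda$. This covers average effects, values of dynamic regimes and path-specific effects. After division by the size of the subgroup, it covers effects on the exposed and on compliers.

\begin{assumption}\label{as:1}
(a) (unmeasured variables) $U_1,\dots,U_r$ are independent, with unknown laws on arbitrary spaces. For $k=1,\dots,K$, the coefficient $G_k$ is an unknown bounded real function of $U_{L_k}$, where $L_k\subset\{1,\dots,r\}$ is known. If $L_k$ is empty, $G_k$ is an unknown constant.\\
(b) (mechanisms) Given $U$, the types $R_i$ are independent with probability vectors $\rho_i(G)$, and $E(Y^{(v)}\mid U,R)=\mu(v;G)$. Here $\rho_i(g)$ and $\mu(v;g)$ are known polynomials in $g\in\R^K$, and the entries of each $\rho_i$ sum to one.\\
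(c) (positivity) The open set $\mathcal G$ on which all entries of all the $\rho_i$ are positive is nonempty.
\end{assumption}

A \emph{model} is a choice of $U$ and $G$ for which the $\rho_i(G)$ are probability vectors. It is \emph{positive} if $G$ stays in a compact subset of $\mathcal G$. Only the true model will be assumed positive; its competitors need not be.

An unknown function $f(v_S,U_L)$ is represented by one coefficient for each value of $v_S$. A restriction on the probabilities of $V_i$ given its parents and $U$ is represented by lifting these probabilities linearly to $\rho_i$, and adding free coefficients for the directions that leave them unchanged. For example, a structural version of instrumented DID is
\begin{equation}\label{eq:idid}
E(Y^{(z,t,d)}\mid U,R)=\beta d+f_1(t,U_1)+f_2(z,U_1,U_2),
\end{equation}
where $U_2$ affects $Z$, and $(Z,T,U_1,U_2)$ affect $D$. The other no-interaction condition discussed by \citet{ye} allows $\beta$ to depend on $U_1$ but makes the exposure probability additive in $z$ and $U$. Panel DID has two outcomes, with means $f(U)$ and $f(U)+\tau+d\beta(U)$. Multiplicative means such as $\beta^d\tau^tf(z,U)$ are also allowed. All of these except the last satisfy the following assumption.

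\begin{assumption}[Linear restrictions]\label{as:2}
Each $\rho_i$ is affine in $g$, $\mu$ is linear in $g$, and each coefficient occurs in exactly one of $\rho_1,\dots,\rho_p,\mu$.
\end{assumption}

Write $P(v)$ for the probability that $V=v$, and let $\nu(v)=E\{YI(V=v)\}$. The \emph{identified set} consists of the values of $\theta$ in all models with the given $(P,\nu)$. Other features of the outcome law cannot restore identification in general. Indeed, in any two models with the same $(P,\nu)$ we may let $Y$ take values in the vertices of one large simplex, and then the laws of $(V,Y)$ coincide.

We now replace $U$ by finitely many numbers. Expand the products $\prod_i\rho_i(r_i;g)$ and $\mu(v;g)\prod_i\rho_i(r_i;g)$ into monomials, over all types $r_i$ and values $v$. Let $\mathcal A$ be the set of nonconstant monomials that divide one of these. In a monomial $g_{k_1}\cdots g_{k_n}$, with repetitions allowed, join two factors when their sets $L_k$ intersect. Call the monomial \emph{connected} if the resulting graph is connected. Let $\xi\in\R^N$ list the moments $E(G_{k_1}\cdots G_{k_n})$ of the connected monomials in $\mathcal A$.

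Different components of a monomial are independent, so its moment is a product of coordinates of $\xi$. Hence $P$, $\nu$ and $\theta$ are known polynomials in $\xi$, defined on all of $\R^N$. Under Assumption \ref{as:2}, write $\xi=(\eta,\zeta)$, where $\eta\in\R^{N_0}$ holds the moments with no outcome coefficient. Let $\Omega$ be the set of values of $\xi$ in positive models.

\begin{theorem}\label{th:open}
Under Assumption \ref{as:1}, the interior of $\Omega$ is nonempty and dense in $\Omega$. If Assumption \ref{as:2} also holds, then $\Omega=\Omega_0\times\R^{N-N_0}$ for an open set $\Omega_0\subset\R^{N_0}$.
\end{theorem}

Thus factorization over components is the only equality that the unmeasured variables impose. Under linear restrictions, no inequality on $\xi$ is binding at any positive model. For unrestricted mechanisms and the observed law, the corresponding dimension result is due to \citet{evans}. Connected moments parallel the parameters of \citet{dr} for bidirected graphs.

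Theorem \ref{th:open} turns generic identification into a standard algebraic question. Let $\F$ be the field of real rational functions of $\xi$ generated by the coordinates of $P(\xi)$ and $\nu(\xi)$. Here ``almost every'' refers to Lebesgue measure on the interior of $\Omega$.

\begin{theorem}\label{th:rank}
Under Assumption \ref{as:1}, exactly one of the following holds.
\begin{itemize}
\item[(i)] $\theta\in\F$. Then one ratio of polynomials in $(P,\nu)$ equals $\theta$ in every model where its denominator is nonzero, and the denominator is nonzero for almost every $\xi$.
\item[(ii)] $\theta$ is algebraic of degree $q\ge2$ over $\F$. Then the identified set has at most $q$ points for almost every $\xi$, but no rational formula is valid on a set of positive measure.
\item[(iii)] For almost every $\xi$, the identified set contains a nondegenerate interval.
\end{itemize}
Case (iii) holds if and only if $\operatorname{rank}\partial(P,\nu,\theta)/\partial\xi>\operatorname{rank}\partial(P,\nu)/\partial\xi$ at a generic point of $\R^N$.
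\end{theorem}

The ranks can be computed at one random point, which need not come from a model. Cases (i) and (ii) can be separated by polynomial elimination.

\section{Weighting Formulas for One-Sample and Two-Sample Designs}
\label{sec:weights}

Many natural experiments place equality restrictions on the outcome alone. For these we obtain a global answer, with no exceptional set of laws $P$.

\begin{assumption}[No equality restrictions on the probabilities of $V$]\label{as:3}
For each $i$, the coefficients in $\rho_i$ all have the same set $L_k=L(i)$. As $g$ ranges over $\R^K$, the array $p_i(v_i\mid v_{\pa(i)};g)$ induced by $\rho_i(g)$ ranges over all real arrays that sum to one over $v_i$.
\end{assumption}

Assumption \ref{as:3} holds for an unrestricted mechanism with unmeasured parents $U_{L(i)}$. It also holds when $V_i$ is required to be monotone in some of its parents. To see this, note that arrays with strictly ordered distribution functions form an open set, and that the quantile transform generates each of them from monotone types.

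To include the two-sample design of \citet{ye}, let one sample record $V$ and another record $(V_O,Y)$, where $O\subset\{1,\dots,p\}$. The one-sample design has $V_O=V$. Let $\nu_O$ be the margin of $\nu$ on $V_O$. If $\lambda_0=0$, Assumption \ref{as:2} gives
\[
P=P(\eta),\qquad \nu_O=A(\eta)\zeta,\qquad \theta=b(\eta)^\top\zeta,
\]
with known polynomial $A$ and $b$. We say that $\theta$ is \emph{identified at $P$} if any two models with law $P$ and the same $\nu_O$ have the same $\theta$. A function $w$ is a \emph{valid weight at $P$} if
\[
\theta=E\{w(V_O)^\top Y\}\quad\text{in every model with law }P.
\]
Section \ref{sec:complete} constructs an explicit map $\gamma\mapsto\eta(\gamma;P)$ from $\R^{N_0}$ onto the real solutions of $P(\eta)=P$. It is polynomial in $\gamma$ and rational in $P$.

\begin{theorem}\label{th:weights}
Suppose that Assumptions \ref{as:1}--\ref{as:3} hold and $\lambda_0=0$. Let $P$ be the law of $V$ in any positive model.
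\begin{itemize}
\item[(a)] The target $\theta$ is identified at $P$ if and only if a valid weight exists.
\item[(b)] The values of $\nu_O$ compatible with $P$ form a linear space. If no valid weight exists, then at Lebesgue almost every point of this space the identified set contains a nondegenerate interval.
\item[(c)] Draw $\gamma_1,\gamma_2$ independently from a density on $\R^{N_0}$, and let $\eta_j=\eta(\gamma_j;P)$. With probability one, the valid weights are exactly the solutions of
\begin{equation}\label{eq:system}
A(\eta_1)^\top w=b(\eta_1),\qquad A(\eta_2)^\top w=b(\eta_2).
\end{equation}
\item[(d)] Either there is no valid weight at $P(\eta)$ for almost every $\eta\in\Omega_0$, or one function $w(v_O;P)$, rational in $P$, is valid for almost every $\eta\in\Omega_0$. Case (ii) of Theorem \ref{th:rank} does not occur.
\end{itemize}
\end{theorem}

Part (c) is a complete identification algorithm: if \eqref{eq:system} has no solution, then no argument, linear or otherwise, identifies the effect. When a rational weight exists, the estimator $n^{-1}\sum_i w(V_{O,i};\hat P)^\top Y_i$ is a smooth function of sample means wherever its denominator is nonzero. The delta method then gives asymptotic normality if $Y$ has finite variance.

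As an illustration, suppose that $(Z,T)$ is independent of $U$ with law $\pi(t,z)$. Let $M$ be an intermediate variable whose only parent is $D$, with probabilities $p(m\mid d)$, and let
\[
E(Y^{(z,t,d,m)}\mid U,R)=\beta d+f_1(m,t,U)+f_2(m,z,U).
\]
The total effect of $D$ is now modified by $Z$, $T$ and $U$, so instrumented DID is invalid. The front-door formula is invalid because of $\beta$. If $\delta_D\ne0$, however, the average effect has the valid weight
\[
w=\frac{p(M\mid1)-p(M\mid0)}{p(M\mid D)}+\frac{(2Z-1)(2T-1)}{\pi(T,Z)\,\delta_D}\,\frac{p(M\mid 0)}{p(M\mid D)}.
\]
The first term is orthogonal to $D$ and returns the effect through $M$. The second is orthogonal to $f_1$ and $f_2$ and returns $\beta$.

\section{Instrumented DID of Higher Order}
\label{sec:idid}

We next solve the identification problem explicitly for designs based on baseline variables. Let $V=(Z_1,\dots,Z_s,D)$ with $D$ binary. The $Z_i$ have no observed parents and are all parents of $D$. These mechanisms are unrestricted, and the sets $L(i)$ and $L(D)$ of unmeasured parents may overlap in any pattern. The outcome is scalar, with
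\begin{equation}\label{eq:terms}
E(Y^{(z,d)}\mid U,R)=\beta d+\sum_{j=1}^Jf_j(z_{S_j},U_{\Lambda_j}).
\end{equation}
We assume that $D$ is confounded, so that some $\Lambda_j$ meets $L(D)$. We also allow each term to depend on the unmeasured parents of its arguments, so that $L(i)\subset\Lambda_j$ for $i\in S_j$.

Call $Z_i$ \emph{clean} for term $j$ if $i\notin S_j$ and $L(i)\cap\Lambda_j=\emptyset$. A \emph{product instrument} of order $\ell$ is a variable
\[
H=\prod_{l=1}^{\ell}\big\{a_l(Z_{I_l})-Ea_l(Z_{I_l})\big\},
\]
where the $a_l$ are real functions and the disjoint nonempty blocks $I_l$ satisfy two conditions. Different blocks share no unmeasured parent, and for every term some block consists of variables that are clean for it.

\begin{theorem}\label{th:idid}
In model \eqref{eq:terms}, let $P$ come from a positive model.
\begin{itemize}
\item[(a)] The effect $\beta$ is identified at $P$ if and only if $E(HD)\ne0$ for some product instrument $H$. In that case $\beta=E(HY)/E(HD)$.
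\item[(b)] Suppose that some set of the $Z_i$, no two with a common unmeasured parent, contains a clean variable for every term. Then $\beta$ is identified at $P(\eta)$ for almost every $\eta\in\Omega_0$. Otherwise it is identified for no $\eta\in\Omega_0$.
\item[(c)] Deciding whether the condition in (b) holds is NP-complete.
\end{itemize}
\end{theorem}

Order one is the standard IV. In \eqref{eq:idid}, with $T$ sampled independently, $Z$ is clean for $f_1$ and $T$ is clean for $f_2$. The instrument $(Z-EZ)(T-ET)$ has order two and gives $\delta_Y/\delta_D$. Order three is an instrumented triple difference. The validity of such products is elementary; the content of part (a) is that nothing else works when they fail. Part (c) contrasts with unrestricted graphs, where identification of an intervention is decidable in polynomial time. Unless $\mathrm P=\mathrm{NP}$, no complete graphical criterion for additive outcome models can be checked in time polynomial in the size of the graph.

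\section{Identified Effects without a Formula}
\label{sec:galois}

Case (ii) of Theorem \ref{th:rank} arises under ordinary no-interaction assumptions. Let $T\in\{1,\dots,q\}$, with $q\ge2$, be independent of $(U_1,U_2)$. Let the exposure $D=(D_1,D_2)\in\{1,\dots,q\}\times\{0,1\}$ depend on $(T,U_1,U_2)$ without restriction. Two binary outcomes, both included in $V$, have success probabilities
\begin{equation}\label{eq:two}
Y_1:\ \sum_{j=2}^q\beta_jI(D_1=j)+h_1(T,U_1),\qquad Y_2:\ \theta D_2+h_2(T,U_2).
\end{equation}
Assumptions \ref{as:1} and \ref{as:2} hold, and $\theta$ is the average effect of $D_2$ on $Y_2$. Identification comes from covariances across periods, as in \citet{rigobon}.

\begin{theorem}\label{th:galois}
In model \eqref{eq:two}, $\theta$ has degree $q$ over $\F$, and the Galois group of its minimal polynomial is the full symmetric group. The identified set is a single point on one nonempty open set of laws $P$, and has exactly $q$ points on another.
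\end{theorem}

With five periods, the effect is therefore point identified on an open set of laws, yet cannot be written using arithmetic operations and radicals. No calculus that outputs such expressions can find it. The theorem also shows that in case (ii) the assumptions alone need not determine whether the effect is point identified, even generically.

\section{Results and Discussion}
\label{sec:disc}

We have shown that weighting is a complete method of identification under linear outcome restrictions and monotonicity, and that a rank test covers polynomial restrictions on every mechanism. Instrumented DID is the second member of a sequence of designs that exhausts the class in Section \ref{sec:idid}.

The results have three limits. The variables in $V$ are discrete, and the number of connected moments can grow exponentially with the size of the problem. The restrictions concern mechanisms, so an assumption such as a zero covariance between compliance and effect enters only through structural conditions that imply it. Finally, the non-identification results require positivity, because inequalities can identify further effects on the boundary of the model.

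\begin{thebibliography}{99}\small
\bibitem[Angrist et al.(1996)]{air} Angrist, J. D., Imbens, G. W., and Rubin, D. B. (1996). Identification of causal effects using instrumental variables. \emph{J. Amer. Statist. Assoc.}, 91:444--455.
\bibitem[Balke and Pearl(1997)]{bp} Balke, A. and Pearl, J. (1997). Bounds on treatment effects from studies with imperfect compliance. \emph{J. Amer. Statist. Assoc.}, 92:1171--1176.
\bibitem[de Chaisemartin and D'Haultf{\oe}uille(2018)]{fuzzy} de Chaisemartin, C. and D'Haultf{\oe}uille, X. (2018). Fuzzy differences-in-differences. \emph{Rev. Econ. Stud.}, 85:999--1028.
\bibitem[Drton and Richardson(2008)]{dr} Drton, M. and Richardson, T. S. (2008). Binary models for marginal independence. \emph{J. R. Stat. Soc. B}, 70:287--309.
\bibitem[Duarte et al.(2024)]{duarte} Duarte, G., Finkelstein, N., Knox, D., Mummolo, J., and Shpitser, I. (2024). An automated approach to causal inference in discrete settings. \emph{J. Amer. Statist. Assoc.}, 119:1778--1793.
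\bibitem[Evans(2018)]{evans} Evans, R. J. (2018). Margins of discrete Bayesian networks. \emph{Ann. Statist.}, 46:2623--2656.
\bibitem[Huang and Valtorta(2006)]{hv} Huang, Y. and Valtorta, M. (2006). Pearl's calculus of intervention is complete. In \emph{Proc. UAI}.
\bibitem[Imbens(2020)]{imbens} Imbens, G. W. (2020). Potential outcome and directed acyclic graph approaches to causality: Relevance for empirical practice in economics. \emph{J. Econ. Lit.}, 58:1129--1179.
\bibitem[Maiti et al.(2025)]{maiti} Maiti, A., Ple\v{c}ko, D., and Bareinboim, E. (2025). Counterfactual identification under monotonicity constraints. In \emph{Proc. AAAI}.
\bibitem[Navjeevan et al.(2023)]{nps} Navjeevan, M., Pinto, R., and Santos, A. (2023). Identification and estimation in a class of potential outcomes models. arXiv:2310.05311.
\bibitem[Pearl(1995)]{pearl} Pearl, J. (1995). Causal diagrams for empirical research. \emph{Biometrika}, 82:669--688.
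\bibitem[Renson et al.(2025)]{renson} Renson, A., Dukes, O., and Shahn, Z. (2025). Using causal diagrams to assess parallel trends in difference-in-differences studies. arXiv:2505.03526.
\bibitem[Richardson et al.(2023)]{nested} Richardson, T. S., Evans, R. J., Robins, J. M., and Shpitser, I. (2023). Nested Markov properties for acyclic directed mixed graphs. \emph{Ann. Statist.}, 51:334--361.
\bibitem[Rigobon(2003)]{rigobon} Rigobon, R. (2003). Identification through heteroskedasticity. \emph{Rev. Econ. Stat.}, 85:777--792.
\bibitem[Rosset et al.(2018)]{rosset} Rosset, D., Gisin, N., and Wolfe, E. (2018). Universal bound on the cardinality of local hidden variables in networks. \emph{Quantum Inf. Comput.}, 18:910--926.
\bibitem[Shpitser and Pearl(2008)]{sp} Shpitser, I. and Pearl, J. (2008). Complete identification methods for the causal hierarchy. \emph{J. Mach. Learn. Res.}, 9:1941--1979.
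\bibitem[Tian and Pearl(2002)]{tp} Tian, J. and Pearl, J. (2002). On the testable implications of causal models with hidden variables. In \emph{Proc. UAI}.
\bibitem[Tikka et al.(2019)]{tikka} Tikka, S., Hyttinen, A., and Karvanen, J. (2019). Identifying causal effects via context-specific independence relations. In \emph{Proc. NeurIPS}.
\bibitem[Tramontano et al.(2024)]{tde} Tramontano, D., Drton, M., and Etesami, J. (2024). Parameter identification in linear non-Gaussian causal models under general confounding. arXiv:2405.20856.
\bibitem[Vo et al.(2024)]{vo} Vo, T.-T., Ye, T., Ertefaie, A., et al. (2024). Structural mean models for instrumented difference-in-differences. \emph{Electron. J. Stat.}, 18.
\bibitem[Wang and Tchetgen Tchetgen(2018)]{wt} Wang, L. and Tchetgen Tchetgen, E. (2018). Bounded, efficient and multiply robust estimation of average treatment effects using instrumental variables. \emph{J. R. Stat. Soc. B}, 80:531--550.
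\bibitem[Ye et al.(2020)]{ye} Ye, T., Ertefaie, A., Flory, J., Hennessy, S., and Small, D. S. (2020). Instrumented difference-in-differences. arXiv:2011.03593.
\end{thebibliography}

\newpage
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}{\Large\bf Supplementary Materials}\end{center}

\section{Additional Results}

\subsection{Hidden signs}

We may \emph{enlarge} any $U_j$ by adjoining new random variables that are independent of everything else. The $U_j$ then remain independent. The next lemma adapts the parity constructions used in completeness proofs for unrestricted graphs \citep{sp}.

\begin{lemma}\label{lem:signs}
Let $g_{k_1}\cdots g_{k_n}$ be connected. After enlargement there are variables $\sigma_1,\dots,\sigma_n\in\{-1,1\}$, independent of the original $U$, such that $\sigma_s$ is a function of $U_{L_{k_s}}$, $\prod_s\sigma_s=1$, and every nonempty proper subproduct has mean zero.
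\end{lemma}

\begin{proof}
Take a spanning tree of the graph on the $n$ factors. For each edge, adjoin a fair sign to an unmeasured variable shared by its endpoints. Let $\sigma_s$ be the product of the signs on the edges at $s$, which is $1$ if $n=1$. Each sign occurs twice in the full product. Some edge leaves any nonempty proper subset, and its sign occurs exactly once in that subproduct.
\end{proof}

\subsection{All solutions of $P(\eta)=P$}
\label{sec:complete}

In this subsection Assumptions \ref{as:1}--\ref{as:3} hold and $P=P(\eta^\circ)$ with $\eta^\circ\in\Omega_0$. By Assumption \ref{as:3}, each entry of $p_i$ sums $\rho_i$ over a nonempty set of types, so $P>0$. Write
\[
p_i=p_{i0}+\sum_{k\text{ in }\rho_i}h_kg_k,\qquad \mu(v;g)=\sum_{k\text{ in }\mu}c_k(v)g_k.
\]
The arrays $h_k$ in $p_i$ span all functions of $(v_i,v_{\pa(i)})$ that sum to zero over $v_i$.

For each outcome coefficient $k$, add a \emph{starred} vertex $k^*$. It has no observed parents or children, its unmeasured parents are $L_k$, and $p_{k^*}=g_k$. A \emph{vertex set} $B$ is a subset $B^-$ of $[p]=\{1,\dots,p\}$ together with at most one starred vertex. Two vertices are linked if they share an unmeasured parent. Components and connectedness of $B$ refer to these links.

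For any $\xi\in\R^N$, let $E_\xi$ be the linear functional that sends $1$ to $1$ and each monomial in $\mathcal A$ to the product of the coordinates of $\xi$ given by its components. Define $F_B(v)=E_\xi\prod_{i\in B}p_i$. Then
\begin{equation}\label{eq:obs}
P(\eta)=F_{[p]},\qquad \nu=\sum_kc_kF_{[p]\cup\{k^*\}}.
\end{equation}
The following rules, which in actual models are those of \citet{tp}, follow from the definition for every $\xi$.
\begin{itemize}
\item[(R1)] $F_B$ depends only on the $v_j$ with $j\in B^-\cup\pa(B^-)$.
\item[(R2)] If $j\in B^-$ has no child in $B$, then $\sum_{v_j}F_B=F_{B\setminus\{j\}}$.
\item[(R3)] $F_B$ is the product of $F_{B'}$ over the components $B'$ of $B$.
\end{itemize}

Let $\cH_B$ be the space of functions that satisfy (R1) and sum to zero over $v_j$ for each $j$ as in (R2). For connected $B$, let $\xi_B$ be the block of coordinates whose monomials contain one coefficient from each vertex of $B$ and no others. These blocks partition $\xi$. Expanding the product gives
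\begin{equation}\label{eq:tri}
F_B=\Delta_B\xi_B+\text{a polynomial in the blocks of proper subsets of }B,
\end{equation}
where $\Delta_B$ is a fixed linear map. Its range is spanned by the products $\prod_{i\in B^-}e_i(v_i,v_{\pa(i)})$ with $\sum_{v_i}e_i=0$. The next lemma is a counterpart of the description of parameterizing sets in \citet{evans}.

\begin{lemma}\label{lem:onto}
The range of $\Delta_B$ is $\cH_B$.
\end{lemma}

\begin{proof}
Each such product lies in $\cH_B$. Conversely, $\cH_B$ is spanned by products $\prod_ja_j(v_j)$ over $j\in B^-\cup\pa(B^-)$, where $a_j$ sums to zero if $j\in B^-$ has no child in $B$. For such $j$, assign $a_j$ to $e_j$. For $j\notin B^-$, assign $a_j$ to $e_i$ for one child $i\in B$ of $j$. For each remaining $j$, choose a nowhere vanishing function $\chi_j(v_j)$ with sum zero. Assign $\chi_j$ to $e_j$, and $a_j/\chi_j$ to $e_i$ for one child $i\in B$. Let $e_i$ be the product of the factors assigned to it. Exactly one of them involves $v_i$, and it sums to zero.
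\end{proof}

Call $[p]$ and the sets $[p]\cup\{k^*\}$ \emph{reachable}, as well as every set obtained from them by repeating two operations: deleting an unstarred vertex with no child in the set, and passing to a union of components. By induction, if $B$ is reachable, then $B^-$ can be reached from $[p]$.

\begin{lemma}[\citealp{tp}]\label{lem:tian}
For each unstarred reachable $C$ there is a positive array $Q_C$, rational in $P$, such that $F_C=Q_C$ for every real $\eta$ with $P(\eta)=P$.
\end{lemma}

\begin{proof}
We give the proof because $\eta$ need not come from a model. Start from $F_{[p]}=P$. Deletion is covered by (R2). Let $C'$ be a union of components of a set $C$ for which the claim holds, and put $C_{\le i}=C\cap\{1,\dots,i\}$. By (R2), the arrays $F_{C_{\le i}}$ are sums of $F_C$, hence positive. By (R3), $F_{C_{\le i}}=F_{C'_{\le i}}F_{(C\setminus C')_{\le i}}$, so neither factor vanishes. Telescoping gives $F_{C'}=\prod_{i\in C'}F_{C_{\le i}}/F_{C_{\le i-1}}$.
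\end{proof}

\begin{lemma}\label{lem:correct}
Let $B$ be reachable and connected. Suppose that $F_{B'}(\xi)=F_{B'}(\xi')$ for every reachable connected $B'\subsetneq B$. Add $\Delta_B^+\{F_B(\xi')-F_B(\xi)\}$ to the block $\xi_B$, where $\Delta_B^+$ is the pseudoinverse. This makes $F_B$ equal to $F_B(\xi')$, and changes $F_{B''}$ only if $B''\supset B$.
\end{lemma}

\begin{proof}
If $j\in B^-$ has no child in $B$, then the components of $B\setminus\{j\}$ are reachable connected proper subsets of $B$. By (R1)--(R3), the difference $F_B(\xi')-F_B(\xi)$ therefore lies in $\cH_B$. Apply \eqref{eq:tri} and Lemma \ref{lem:onto}. The block $\xi_B$ enters $F_{B''}$ only if $B''\supset B$.
\end{proof}

We can now define $\eta(\gamma;P)$. Start from $\eta=\gamma$. Visit the unstarred reachable connected sets $C$ in order of increasing size, each time adding $\Delta_C^+(Q_C-F_C)$ to the block $\eta_C$. Since $Q_C=F_C(\eta^\circ)$, Lemma \ref{lem:correct} applies at each step, and the result satisfies $P(\eta)=P$ by (R3). If $P(\gamma)=P$ already, Lemma \ref{lem:tian} shows that nothing is added. So the map is polynomial in $\gamma$, rational in $P$, takes values in the solution set, and fixes every solution.

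The next lemma shows that the unidentified part of $\eta$ has no bearing on which outcome regressions are possible.

\begin{lemma}\label{lem:transport}
For every real $\eta$ with $P(\eta)=P$ there is an invertible matrix $\Phi_\eta$, polynomial in $\eta$, such that $A(\eta)\Phi_\eta=A(\eta^\circ)$.
\end{lemma}

\begin{proof}
Fix $\zeta$, and let $\xi'=(\eta^\circ,\zeta)$ and $\xi=(\eta,\zeta)$. By Lemma \ref{lem:tian}, their arrays agree on all unstarred reachable sets. Apply Lemma \ref{lem:correct} to the starred reachable connected sets in order of increasing size. Only $\zeta$ changes; call the result $\Phi_\eta\zeta$. The arrays now agree on every reachable connected set, so by (R3) and \eqref{eq:obs} the two points have the same $\nu$.

Each correction is linear in $\zeta$ and polynomial in $\eta$. In the correction to block $B$, the term $\Delta_B\zeta_B$ of \eqref{eq:tri} cancels, so only blocks of proper subsets enter. Thus $\Phi_\eta$ is triangular with unit diagonal.
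\end{proof}

\section{Technical Proofs}

\subsection{Proof of Theorem \ref{th:open}}

Let $\mathcal C$ be the class of bounded random vectors $X\in\R^K$ with each $X_k$ a function of $U_{L_k}$, for some independent $U_1,\dots,U_r$. It is closed under coordinatewise scaling and, by enlargement, under independent sums. Let $\kappa(X)\in\R^N$ list the joint cumulants indexed by the connected monomials in $\mathcal A$. Each cumulant is the corresponding moment plus a polynomial in connected moments of lower degree. So $\kappa$ and $\xi$ are related by a homeomorphism of $\R^N$.

We claim that the vectors $\kappa(X)$ span $\R^N$. Let $a=g_{k_1}\cdots g_{k_n}=\prod_kg_k^{a_k}$ be connected. Take the signs of Lemma \ref{lem:signs}, whose joint cumulant is $1$, and put $X_k=\sum_{s:k_s=k}t_s\sigma_s$. By multilinearity, the coefficient of $t_1\cdots t_n$ in $\kappa_a(X)$ is $\prod_ka_k!$. Hence $\kappa_a(X)\ne0$ for some $X\in\mathcal C$. Scaling each $X_k$ by $u_k$ multiplies $\kappa_a$ by $\prod_ku_k^{a_k}$, and these monomials differ for different $a$. So no nonzero linear functional vanishes on all $\kappa(X)$, which proves the claim.

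Fix $\epsilon>0$. The curves $t\mapsto\kappa(tX)$ are polynomial and start at zero. Their velocities at points with $\|tX\|_\infty<\epsilon/N$ therefore also span $\R^N$. Choose $N$ such pairs $(X^j,t_j^\circ)$ with linearly independent velocities. Let $G$ come from a positive model; one exists, since $G$ may be a constant in $\mathcal G$. Take $G,X^1,\dots,X^N$ independent. Then
\[
\kappa\Big(G+\sum_jt_jX^j\Big)=\kappa(G)+\sum_j\kappa(t_jX^j)
\]
is a local diffeomorphism at $t^\circ$. For small $\epsilon$ the perturbed models are positive, and their moments are within $O(\epsilon)$ of those of $G$. This proves the first statement.

Now let Assumption \ref{as:2} hold, so that no monomial in $\mathcal A$ has a repeated factor. For a connected $a\in\mathcal A$, replace each of its factors $G_{k_s}$ by $G_{k_s}+t_s\sigma_s$, with new signs from Lemma \ref{lem:signs}, and put $t=\prod_st_s$. The moment $m_{a'}$ of a monomial $a'\in\mathcal A$ changes as follows:
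\begin{equation}\label{eq:move}
m_{a'}\ \longmapsto\
\begin{cases}m_{a'}+t\,m_{a'/a}&\text{if $a$ divides $a'$},\\ m_{a'}&\text{otherwise},\end{cases}
\end{equation}
where $m_1=1$.

Start from a positive model with moments $(\eta^\circ,\zeta^\circ)$. Let $\eta$ be close to $\eta^\circ$ and let $\zeta$ be arbitrary. Visit the coordinates of $\eta$ in order of increasing degree, each time choosing $t$ to give the desired value. By \eqref{eq:move}, earlier coordinates are not disturbed, and each $t$ is a polynomial in $\eta-\eta^\circ$ that vanishes at zero. With $|t_s|=|t|^{1/n}$ the model remains positive.

Then visit the coordinates of $\zeta$ in the same way. These steps leave $\eta$ unchanged. Since $\mathcal G$ does not constrain the outcome coefficients, we can obtain any $t$ by taking $t_s$ large for the outcome factor and arbitrarily small for the others. Hence $(\eta,\zeta)\in\Omega$. \qed

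\subsection{Proof of Theorem \ref{th:rank}}

Write $o=(P,\nu)$. Suppose that $\theta$ is algebraic of degree $q\ge1$ over $\F$. Clearing denominators in its minimal polynomial gives an identity $\sum_{j=0}^qa_j(o(\xi))\theta(\xi)^j=0$ on $\R^N$, where the $a_j$ are polynomials and $a_q(o(\xi))$ is not identically zero. This identity holds in every model. So the identified set has at most $q$ points whenever $a_q(o)\neq0$, and for $q=1$ we obtain the formula in (i). A rational formula valid on a set of positive measure gives a polynomial identity on $\R^N$, and so forces $q=1$.

In characteristic zero, the transcendence degree of the field generated by a family of polynomials is the generic rank of their Jacobian. Thus $\theta$ is transcendental over $\F$ exactly when the stated rank inequality holds. In that case, at every $\xi$ outside a proper algebraic subset, $o$ has locally constant rank and $d\theta$ does not vanish on the kernel of $do$. By the constant rank theorem, there is a curve through $\xi$ along which $o$ is constant and $\theta$ has nonzero derivative. If $\xi$ is interior to $\Omega$, a piece of this curve is realized by positive models. This gives (iii). The interior is nonempty by Theorem \ref{th:open}, so the three cases are mutually exclusive. \qed

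\subsection{Proof of Theorem \ref{th:weights}}

Let $P=P(\eta^\circ)$ with $\eta^\circ\in\Omega_0$. Put $A^\circ=A(\eta^\circ)$ and
\[
\tilde b(\gamma)=\Phi_{\eta(\gamma;P)}^\top\,b\{\eta(\gamma;P)\},
\]
which is polynomial in $\gamma$. By Section \ref{sec:complete}, every model with law $P$ has
\begin{equation}\label{eq:normal}
\nu_O=A^\circ x,\qquad\theta=\tilde b(\gamma)^\top x
\end{equation}
for some $(\gamma,x)$, namely $\gamma=\eta$ and $x=\Phi_\eta^{-1}\zeta$. Conversely, if $\gamma$ is close to $\eta^\circ$, then $\eta(\gamma;P)\in\Omega_0$. So by Theorem \ref{th:open}, every $(\gamma,x)$ with $\gamma$ in a fixed ball around $\eta^\circ$ is realized by a positive model with law $P$. In particular, the possible values of $\nu_O$ form the range of $A^\circ$. There are three cases.

\emph{Case 1: $\tilde b$ is constant and equals $A^{\circ\top}w$ for some $w$.} By \eqref{eq:normal}, $\theta=w^\top\nu_O$ in every model, so $\theta$ is identified. Since $x$ is arbitrary, the valid weights are exactly the solutions of $A^{\circ\top}w=\tilde b$.

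\emph{Case 2: $\tilde b$ is constant but not in the range of $A^{\circ\top}$.} Some $x_0$ has $A^\circ x_0=0$ and $\tilde b^\top x_0\ne0$. Adding multiples of $x_0$ to $x$ shows that the identified set is $\R$ for every possible $\nu_O$.

\emph{Case 3: $\tilde b$ is not constant.} The vectors $x$ for which $\tilde b(\cdot)^\top x$ is constant form a proper subspace $\mathcal N$. For $x\notin\mathcal N$ this polynomial is nonconstant on the ball, so the identified set at $A^\circ x$ contains an interval. If $\ker A^\circ\not\subset\mathcal N$, every possible $\nu_O$ has a preimage outside $\mathcal N$. Otherwise the exceptions lie in $A^\circ\mathcal N$, which is then a proper subspace of the range.

In Cases 2 and 3, $\theta$ is not identified, so no valid weight exists. This proves (a) and (b).

For (c), multiply the $j$th equation of \eqref{eq:system} by $\Phi_{\eta_j}^\top$. The system becomes $A^{\circ\top}w=\tilde b(\gamma_1)=\tilde b(\gamma_2)$. In Case 1 its solutions are the valid weights. In Case 2 it has none. In Case 3 it has none with probability one, because $\tilde b(\gamma_1)-\tilde b(\gamma_2)$ is a nonzero polynomial.

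For (d), substitute $P=P(\eta)$. The entries of \eqref{eq:system} are rational in $(\eta,\gamma_1,\gamma_2)$, so the ranks of its coefficient matrix and augmented matrix are constant outside a null set. By (c) and Fubini's theorem, valid weights exist either for almost every $\eta\in\Omega_0$ or for almost none.

When valid weights exist, Case 1 shows that they are the solutions of the single system $A\{\eta(0;P)\}^\top w=b\{\eta(0;P)\}$. Choose a minor of its coefficient matrix that has the largest size among those not vanishing identically in $\eta$. Cramer's rule then gives a solution that is rational in $P$, for almost every $\eta$. With $V_O=V$, this is case (i) of Theorem \ref{th:rank}. If instead valid weights exist for almost no $\eta$, then by (b) the identified set is infinite for almost every $\eta$ and almost every $\zeta$. This excludes cases (i) and (ii). \qed

\subsection{Proof of Theorem \ref{th:idid}}

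\emph{Sufficiency in (a).} Represent each $Z_i$ as a function of $U_{L(i)}$ and its own independent noise. If block $I_l$ is clean for term $j$, then it shares none of these variables with $f_j(Z_{S_j},U_{\Lambda_j})$ or with the other blocks. It is therefore independent of them jointly, and $E(Hf_j)=0$. Hence $E(HY)=\beta E(HD)$.

\emph{Necessity in (a).} Suppose that $E(HD)=0$ for every product instrument. Fix $\eta^\circ\in\Omega_0$ with law $P$. Let $\mathcal W$ be the set of values of $\nu$ in positive models with moments $\eta^\circ$ and $\beta=0$. It is a linear space by Theorem \ref{th:open}. The model with $\beta=1$ and all $f_j=0$ has $\nu(z,d)=d\,P(z,d)$, so it suffices to show that this function lies in $\mathcal W$.

Let $C$ be a set of observed vertices, each of whose components has an unmeasured parent in $\Lambda_j$. Start with all outcome coefficients equal to zero. Apply \eqref{eq:move} to a monomial consisting of one coefficient of $f_j$ and one from each vertex of $C$. Taking linear combinations and using Lemma \ref{lem:onto}, we obtain
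\begin{equation}\label{eq:dir}
a(z_{S_j})\,h\,F_{[p]\setminus C}\in\mathcal W\qquad\text{for all functions $a$ and all }h\in\cH_C.
\end{equation}

For $C\subset\{1,\dots,s\}$, let $P_{-C}$ be the law of the $Z_i$ with $i\notin C$. There is an expansion
\begin{equation}\label{eq:expand}
P(z,1)=\sum_Ch_C(z_C)P_{-C},
\end{equation}
where $h_C$ sums to zero over each of its arguments. To see this, note that the margin of $h_CP_{-C}$ on a set $C'$ vanishes unless $C\subset C'$, and equals $h_C$ if $C'=C$. So we may visit the sets in order of increasing size and take $h_C$ to be the margin on $C$ of the current remainder.

Call $C$ \emph{bad} if there is a term $j$ such that every component of $C$ has a member that is not clean for $j$. The empty set is bad. We claim that for bad $C$, the function $h_CP_{-C}$ is the $z$-margin of an element of $\mathcal W$. Let $C_0$ be the members of $C$ with no unmeasured parent. Each forms its own component, so $C_0\subset S_j$. Every component of $C\setminus C_0$ has an unmeasured parent in $\Lambda_j$, since $L(i)\subset\Lambda_j$ for $i\in S_j$. Also $Z_{C_0}$ is independent of the other $Z_i$, so
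\[
h_CP_{-C}=\{h_C/P(z_{C_0})\}\,P_{-(C\setminus C_0)}.
\]
The factor in braces is a sum of products $a(z_{C_0})h$ with $h\in\cH_{C\setminus C_0}$. The claim follows from \eqref{eq:dir} and (R2).

The components of a set that is not bad can serve as the blocks of a product instrument. Suppose that $h_C\ne0$ for some such set, and take $C$ minimal. Let $H$ have the components of $C$ as its blocks. Multiply \eqref{eq:expand} by $H$ and sum over $z$. Bad sets contribute zero, by the claim and the proof of sufficiency. Sets not contained in $C$ contribute zero, by summing over a coordinate outside $C$. By minimality,
\[
E(HD)=\sum_{z_C}h_C(z_C)\prod_l a_l(z_{I_l}),
\]
where the centering constants drop out because $h_C$ has zero sums. For suitable indicator functions $a_l$ this is nonzero, a contradiction.

Only bad sets therefore occur in \eqref{eq:expand}, and some $\nu_1\in\mathcal W$ has $z$-margin $P(z,1)$. The difference $d\,P(z,d)-\nu_1(z,d)$ sums to zero over $d$. It thus equals $h(z,d)P(z)$ with $h\in\cH_{\{D\}}$. This lies in $\mathcal W$ by \eqref{eq:dir} with $C=\{D\}$, because some $\Lambda_j$ meets $L(D)$. This proves (a).

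\emph{Part (b).} Choosing one variable from each block of a product instrument gives a set as in (b), so the condition is necessary. Given such a set, use its members as blocks, with nonconstant $a_l$. Then $E(HD)$ is a polynomial in $\eta$. It is nonzero when the $Z_i$ are independent and uniform and $D$ has success probability $1/2+\epsilon H$, for small $\epsilon>0$. So it is nonzero almost everywhere.

\emph{Part (c).} The condition is clearly in NP. Given a Boolean formula in conjunctive normal form, create a binary $Z_i$ for each literal, with its own unmeasured parent $U_i$. Give each pair of opposite literals one further common unmeasured parent, and give $D$ an unmeasured parent $U_0$. For each clause, create a term with $S_j=\emptyset$ that depends on $U_0$ and on the $U_i$ of the literals outside the clause. The variables clean for this term are exactly the literals of the clause. A set as in (b) is then a consistent set of literals that meets every clause. It exists if and only if the formula is satisfiable. \qed

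\subsection{Proof of Theorem \ref{th:galois}}

Put $\varepsilon_1=Y_1-\sum_j\beta_jI(D_1=j)$ and $\varepsilon_2=Y_2-\theta D_2$. As coefficients we use the constants $\beta_j$, $\theta$ and the probabilities of $T$; the variables $h_{it}=h_i(t,U_i)$; and the probabilities $p_{dt}$ of $D=d$ given $T=t$ and $U$, for all $d$ but one. The remaining coefficients do not affect $P$. With $E_\xi$ defined as in Section \ref{sec:complete}, the model equations are equivalent to
\[
E\{I(D=d)\varepsilon_1^a\varepsilon_2^b\mid T=t\}=E_\xi(p_{dt}h_{1t}^ah_{2t}^b),\qquad a,b\in\{0,1\}.
\]
For all $d$ but one, the right sides are distinct coordinates of $\xi$. Their sums over all $d$ are $1$, the two coordinates $E_\xi h_{1t}$ and $E_\xi h_{2t}$, and the product of these two. Hence a positive law $P$ and values $(\beta,\theta)$ arise from some $\xi\in\R^N$ if and only if $\mathrm{Cov}(\varepsilon_1,\varepsilon_2\mid T=t)=0$ for all $t$.

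Let $X=(Y_1,I(D_1=2),\dots,I(D_1=q))$. Let $C_Y$ and $C_D$ be the $q\times q$ matrices whose $t$th rows are $\mathrm{Cov}(X,Y_2\mid T=t)$ and $\mathrm{Cov}(X,D_2\mid T=t)$. The condition becomes
\begin{equation}\label{eq:pencil}
(C_Y-\theta C_D)(1,-\beta_2,\dots,-\beta_q)^\top=0.
\end{equation}
Consider the positive model in which all types are uniform and independent of $U$. It has uniform $P$ and $(\beta,\theta)=0$. Leaving the unused coordinates of $\xi$ at their values in this model makes $\xi$ continuous in $(P,\beta,\theta)$. By Theorem \ref{th:open}, every solution of \eqref{eq:pencil} with $P$ close to uniform and $(\beta,\theta)$ close to zero is realized by a positive model.

The law of $T$ and the conditional moments of products of indicators are coordinates for $P$. Replacing cross moments by covariances is a triangular change of coordinates. So the entries of $C_Y$ and $C_D$ form part of a rational coordinate system for $P$. They vanish at the uniform law, and we vary them with the other coordinates held fixed.

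First take $C_D=\epsilon I$ and $C_Y=\epsilon\,\mathrm{diag}(0,2,3,\dots,q)$, with $\epsilon>0$ small. For all nearby $P$, the matrix $C=C_D^{-1}C_Y$ has exactly one eigenvalue in $[-1,1]$. It is close to zero and has an eigenvector close to $e_1=(1,0,\dots,0)^\top$, so it is realized. Every model has $|\theta|\le1$. The identified set is therefore a single point on an open set of laws.

Next choose small distinct numbers $\theta_1,\dots,\theta_q$ and an invertible matrix $S$ whose columns are close to $e_1$. Take $C_D=\epsilon I$ and $C_Y=\epsilon S\,\mathrm{diag}(\theta_1,\dots,\theta_q)S^{-1}$. For small $\epsilon$ and all nearby $P$, all $q$ eigenvalues are realized, and \eqref{eq:pencil} allows no other value.

Finally, the image of $\xi\mapsto P(\xi)$ contains an open set, so the coordinates of $P$ described above are algebraically independent generators of $\F$. Among these generators we may replace $(C_Y,C_D)$ by $(C,C_D)$. We may further replace $C$ by the $q$ coefficients of its characteristic polynomial and the vectors $Ce_1,\dots,C^{q-1}e_1$. Indeed, $C$ is the companion matrix of this polynomial in the basis $e_1,Ce_1,\dots,C^{q-1}e_1$, and the number of generators is unchanged. The characteristic polynomial is therefore the general polynomial of degree $q$ over the field generated by the remaining generators. It is irreducible over $\F$ with the full symmetric Galois group, and by \eqref{eq:pencil} it has $\theta$ as a root. \qed

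\end{document}
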